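\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Can an entangled Trojan beat the odds? A leakage threshold for finite-memory interactive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How long a secret can two entangled parties smuggle through a system, if they are content to succeed only occasionally? We answer this for every time-invariant interactive system with finite-dimensional memory and messages, classical or quantum, without assuming that it mixes or forgets. Each such system has a threshold rate. Below it a uniform secret can be recovered with probability bounded away from zero, and above it the probability is exponentially small, however much finite-dimensional entanglement is shared. The threshold is the Shannon leakage per round when the sender may initialise the reachable part of the memory; for classical memory, it is the Shannon leakage per round from the worst reachable state. The proof rests on a composition theorem for guessing probabilities that is uniform in the amount of entanglement. We also show that the entangled min-entropy capacity of a finite interaction is the value of a single semidefinite program. When the receiver's messages are classical it equals the unentangled capacity, which corrects the min-entropy case of published advantage and undecidability results.
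\end{abstract}

\section{Introduction}\label{sec:intro}

Imagine that a Trojan, Alice, has been planted on the confidential side of a shared system, and that she is entangled with an accomplice, Bob, on the public side. An analyst bounds the Shannon information that can pass between them, and finds it far smaller than the database Alice has access to. Is the database safe?

Mestel~\cite{mestel22} introduced this setting to Quantitative Information Flow (QIF). He closed by asking for a theory of entangled leakage under the Shannon measure, and for an extension to systems whose messages are quantum. The first thing such a theory must explain is what a Shannon bound guarantees. As Smith~\cite{smith09} observed, small mutual information is compatible with an uncomfortably large chance of losing the whole secret. An attacker may be quite happy with a method that works once in a thousand attempts.

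We show that for time-invariant systems with finite-dimensional memory and messages, the Shannon measure identifies exactly the rate at which such gambles become hopeless. For each such system there are numbers $R^*$ and $c>0$ with the following property. Suppose that Alice has a uniform secret with $e^{nR}$ possible values, and $n$ rounds in which to send it.
\begin{itemize}
\item If $R<R^*$, some entangled strategy succeeds with probability at least $c-o(1)$.
\item If $R>R^*$, every entangled strategy succeeds with probability $e^{-\Omega(n)}$.
\end{itemize}
The number $R^*$ is the entangled Shannon leakage per round when Alice may initialise the reachable part of the memory. The system may respond to both parties, keep hidden quantum state, and lock its users out for ever. In particular, the result covers every probabilistic finite-state machine in the style of Goguen and Meseguer~\cite{gm82}.

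Classically, one would cut the run into blocks and condition on what Bob has seen so far, which turns his past into shared randomness. There is no such conditioning on a quantum memory. The usual substitute is \emph{amortisation}~\cite{bhls03}: Bob is lent some quantum knowledge of the secret, and only the increase is counted. The loan may be arbitrarily large, and is paid off by repeating the same interaction many times. A system with memory, however, may never offer the same opportunity twice. Most of our work goes into removing the loan within a \emph{single} run.

\subsection*{Overview}

Section~\ref{sec:prelim} describes the model. In Section~\ref{sec:tilt} we compare amortised Shannon leakage with its R\'enyi counterpart, with an error independent of the entanglement (Lemma~\ref{lem:tilt}). In Section~\ref{sec:comp} we show that on the R\'enyi scale the loan is worth at most a factor polynomial in the length of Bob's transcript, so that bounds for isolated sessions compose (Theorem~\ref{thm:comp}). These are combined in Section~\ref{sec:threshold} to give our main result, Theorem~\ref{thm:main}. In Section~\ref{sec:sdp} we compute entangled min-entropy capacity by a semidefinite program (Theorem~\ref{thm:sdp}), which gives computable upper bounds on $R^*$. Section~\ref{sec:conc} discusses what remains open.

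\subsection*{Related work}

For deterministic finite-state systems with classical users, Mestel~\cite{mestel19} showed that leakage grows either at most logarithmically or linearly. For classical finite-state channels, the Shannon rate from the most favourable initial state is Gallager's upper capacity~\cite{gallager68}; see~\cite{pwg09} for feedback. Our $R^*$ is its entangled, interactive analogue. Yao and Jafar~\cite{yj26} showed that entanglement can increase the rate even of a simple classical system.

Bennett, Harrow, Leung and Smolin~\cite{bhls03} and Childs, Leung and Lo~\cite{cll06} found the entanglement-assisted capacity of a memoryless two-party interaction by amortisation. Kretschmann and Werner~\cite{kw05} gave coding theorems for one-way quantum channels with memory that are \emph{forgetful}. Exponential decay above capacity is known for memoryless one-way channels with quantum feedback~\cite{cmw16}, and was recently proved for unassisted memoryless channels by Cheng and Tomamichel~\cite{ct26}. With memory it can fail above the capacity for reliable communication~\cite{dm11}, so $R^*$ is in general a different number. We know of no earlier threshold theorem for entangled users of arbitrary finite-memory interactive systems.

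Several of our tools have precedents. Complex interpolation was applied to R\'enyi entropies by Beigi~\cite{beigi13}, and differentiating an interpolation scale goes back to Rochberg and Weiss~\cite{rw83}. Adding up R\'enyi entropies of order near one is the plan of entropy accumulation~\cite{dfr20}. Lemma~\ref{lem:code} combines binning~\cite{gp80} with sequential decoding~\cite{glm12}. For one-way channels, Oufkir and Berta~\cite{ob24} obtained related multiplicative guarantees, with a constant loss for measurement channels and a dimension-dependent loss in general. Lemma~\ref{lem:reliable} follows the method of Renes and Renner~\cite{rr11}. The one-way, one-round case of Theorem~\ref{thm:sdp} is due to Chitambar, George, Doolittle and Junge~\cite{cgdj21}, and similar programs occur as measures of signalling in~\cite{mbc22}.

\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are finite-dimensional and all logarithms are natural. The letter $C$ denotes an absolute constant, which may change from line to line.

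\subsection{Interactive systems}

\begin{definition}
An $r$-round \emph{session} $\Ss$ consists of a state of a hidden register $M_0$ and, for $1\le i\le r$, a quantum channel from $M_{i-1}\otimes A_i\otimes B_i$ to $M_i\otimes X_i\otimes Y_i$. In round $i$ Alice supplies $A_i$ and receives $X_i$, while Bob supplies $B_i$ and receives $Y_i$. The register $M_r$ is discarded. We write
\[D(\Ss)=\prod_i\dim B_i\dim Y_i,\qquad \ell(\Ss)=2+\ln D(\Ss).\]
\end{definition}

The interactive channels of~\cite{mestel22} are the sessions in which every register is classical. We write $\Ss_1\cdots\Ss_n$ for independent sessions run one after another, and $\Ss^n$ when they are all copies of $\Ss$.

In a \emph{strategy}, Alice and Bob begin with a shared state independent of the secret $k\in\KK$, and apply arbitrary local operations between rounds. Only Alice's operations may depend on $k$. At the end Bob measures everything he holds. (This last measurement is absent from~\cite{mestel22}; we allow it because the system cannot prevent it.)

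Let $P(\Ss,N)$ be the supremum of the probability that Bob guesses a uniform secret with $\lceil N\rceil$ values. It is non-increasing in $N$, since the worst value can be dropped. Let $\LL(\Ss)$ be the \emph{entangled Shannon capacity}: the supremum, over priors and strategies, of the mutual information between the secret and Bob's final outcome. For $0<s\le1$ put
\[V_s(\Ss)=\sup_{N\in\{1,2,\ldots\}}N^sP(\Ss,N)\ \ge 1.\]

\begin{definition}
A \emph{finite-memory system} $\C$ consists of a state $\omega$ of a register $M$ and a channel $\NN$ from $M\otimes A\otimes B$ to $M\otimes X\otimes Y$, which is applied in every round. It has \emph{classical memory} if, in some fixed basis of $M$, the state $\omega$ is diagonal and $\NN$ dephases $M$ both before and after acting.
\end{definition}

Let $\omega_t$ be the state of $M$ after $t$ rounds with maximally mixed inputs. The span of the supports of the $\omega_t$ is the \emph{reachable} part of $M$. Every input is dominated by a multiple of the maximally mixed one, so no strategy takes the memory out of this subspace. We therefore always replace $M$ by its reachable part, and write $d=\dim M$. The span of the first $t$ supports grows strictly until it stabilises, so $\bar\omega=\frac1d\sum_{t=0}^{d-1}\omega_t$ is positive definite. Put
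\begin{equation}\label{eq:c}
c=\lambda_{\min}(\bar\omega)/d>0.
\end{equation}

Write $\C_n$ for the session consisting of $n$ rounds started from $\omega$. For classical memory, write $\C^q_n$ for $n$ rounds started from the basis state $q$. In the \emph{open} session $\OO_n$, Alice first hands the system its memory register, then $n$ rounds are played, and finally the memory is handed back to her.

\subsection{Configurations}

A \emph{configuration} is a family $x=(x_k)_{k\in\KK}$ of matrices of the same shape. We regard $x_k$ as an unnormalised bipartite vector, with rows indexed by Bob's registers and columns by all the others. The inner product is $\ip{x}{y}=\sum_k\tr x_k^\dag y_k$, with norm $\nm{\cdot}$. For a unit configuration, $\rho_k=x_kx_k^\dag$ is Bob's state given $k$, weighted by the probability of $k$. With $\rho=\sum_k\rho_k$, the conditional entropy of the secret is
\[H(x)=\tr\rho\ln\rho-\sum_k\tr\rho_k\ln\rho_k .\]
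Bob's optimal guessing probability is
\begin{align*}
\nm{x}_+^2&=\max\Big\{\sum_k\tr F_kx_kx_k^\dag: F_k\ge0,\ \sum_kF_k=I\Big\}\\
&=\min\{\tr\sigma: x_kx_k^\dag\le\sigma\text{ for all }k\},
\end{align*}
the equality being semidefinite duality~\cite{krs09}. The first formula shows that $\nm{\cdot}_+$ is a norm, with $\nm{x}_+\le\nm{x}$. We denote its dual norm by $\nm{\cdot}_-$, so that $\nm{x}_-\ge\nm{x}$.

Fix local operations for a session $\Ss$, and purify them and the channels of $\Ss$. Bob keeps his own ancillas, and everything else is counted on the column side. The result is an isometry $T$ on configurations, of the form $(Tx)_k=T_kx_k$, which we call a \emph{move} of $\Ss$. In a move Alice may act on any part of the initial column space. Thus $P(\Ss,N)$ is the supremum of $\nm{Tx}_+^2$ over moves $T$ and \emph{blank} configurations $x_k=\psi/\sqrt N$, where $\psi$ is a unit vector and $|\KK|=N$.

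Transferring a register to or from Bob is a sum, over a basis of that register, of products of contractions on the two sides. Hence, with $D=D(\Ss)$,
\[(Tx)_k=\sum_{j=1}^{D}b_jx_ka_{jk}\]
for contractions $b_j$ and $a_{jk}$. The adjoint $T^\dag$ has the same form. Since $b_j$ does not depend on $k$, each summand contracts $\nm{\cdot}_+$, and so
\begin{equation}\label{eq:crude}
\nm{Tx}_+\le D\nm{x}_+,\qquad \nm{Tx}_-\le D\nm{x}_- .
\end{equation}
In particular $P(\Ss,N)\le D^2/N$. For $s\le1/2$, the supremum defining $V_s(\Ss)$ may therefore be restricted to $N\le D^4$.

We will twice need a version of guessing with lists.

\begin{lemma}\label{lem:list}
For a configuration $y$ and $\lambda>0$, let $g$ be the maximum of $\sum_k\tr F_ky_ky_k^\dag$ subject to $0\le F_k\le I$ and $\sum_kF_k\le\lambda I$. Then $y=y'+y''$ with $\lambda\nm{y'}_+^2+\nm{y''}^2\le g$.
\end{lemma}
\begin{proof}
The program is strictly feasible. By duality there are $\sigma,Z_k\ge0$ with $y_ky_k^\dag\le\sigma+Z_k$ and $\lambda\tr\sigma+\sum_k\tr Z_k=g$. The inequality says that $y_k$ is the block row $(\sigma^{1/2}\ \ Z_k^{1/2})$ times a contraction. So $y_k=\sigma^{1/2}u_k+Z_k^{1/2}v_k$ for contractions $u_k,v_k$, and we take these two terms as $y'_k$ and $y''_k$.
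\end{proof}

\section{Amortised leakage}\label{sec:tilt}

\subsection{Tilting a configuration}

For a unit configuration $x$ and $z\in\mathbb{C}$, define
\[x(z)_k=\rho^{z/2}\rho_k^{-z/2}x_k=\rho^{z/2}x_k(x_k^\dag x_k)^{-z/2},\]
where powers and logarithms are taken on supports. Then $x(z)=e^{zE_x/2}x$, where $E_x$ is the self-adjoint operator
\[(E_xy)_k=(\ln\rho)\,y_k-y_k\ln(x_k^\dag x_k).\]
The spectral distribution of $E_x$ in the vector $x$ plays the role of Bob's surprise on being told the secret. Since $x_k^\dag\rho^{-1}x_k\le I$ and $x_k(x_k^\dag x_k)^{-1}x_k^\dag\le I$, we have
\begin{equation}\label{eq:tails}
\ip{x}{e^{-E_x}x}\le1,\qquad \ip{x}{e^{E_x}x}\le|\KK| .
\end{equation}
So this distribution has exponential tails outside $[0,\ln|\KK|]$. Its mean is $\ip{x}{E_xx}=H(x)$.

\begin{lemma}\label{lem:pair}
For a unit configuration $x$ and real $t$,
\[\nm{x(it)}=1,\quad \nm{x(1+it)}_+\le1,\quad \nm{x(-1+it)}_-\le1.\]
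If $T$ is a move, $w$ is a unit configuration and $-\re\zeta=\re z\in[-1,1]$, then
\begin{equation}\label{eq:pair}
|\ip{w(\zeta)}{Tx(z)}|\le D^{|\re z|}.
\end{equation}
This also holds with $T$ the identity and $D=1$.
\end{lemma}
\begin{proof}
The first equality holds as $E_x$ is self-adjoint. Each $x(1+it)_k$ is $\rho^{1/2}$ times a contraction, which gives the second bound. For the third, let $\nm{y}_+\le1$, so that $y_k=\sigma^{1/2}a_k$ for a state $\sigma$ and contractions $a_k$. Writing $\nm{\cdot}_2$ for the Frobenius norm, Cauchy--Schwarz gives
\begin{align*}
|\ip{x(-1+it)}{y}|&\le\sum_k\nm{x_k}_2\,\nm{\rho_k^{1/2}\rho^{-(1+it)/2}\sigma^{1/2}}_2\\
&\le\big(\tr\sigma\rho^{-(1-it)/2}\rho\,\rho^{-(1+it)/2}\big)^{1/2}\le1.
\end{align*}
Finally, $z\mapsto\ip{w(-\bar z+it)}{Tx(z)}$ is entire and bounded on vertical strips. Its modulus is at most $1$ on $\re z=0$, and by (\ref{eq:crude}) at most $D$ on $\re z=\pm1$. The three-lines theorem gives (\ref{eq:pair}).
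\end{proof}

For $0<s<1$ define
\[\nm{y}_s=\sup_{\nm{w}=1}|\ip{w(-s)}{y}|.\]
By (\ref{eq:pair}), $\nm{x(s+it)}_s\le1$ for unit $x$. Taking $w=x$ shows that $\nm{x(s)}_s=1$. A blank configuration has $x(s)=N^{s/2}x$, and so $\nm{x}_s^2=N^{-s}$.

\begin{lemma}\label{lem:onto}
Every configuration $y\neq0$ equals $\nm{y}_s\,x(s)$ for some unit configuration $x$. Moreover $\nm{y}_+\le\nm{y}_s$, $\nm{y^{\otimes n}}_s=\nm{y}_s^n$, and $|\ip{w(-s+it)}{y}|\le\nm{y}_s$ for all unit $w$ and real $t$.
\end{lemma}
\begin{proof}
Restrict Bob's space to the support of $\sum_ky_ky_k^\dag$, and let $\alpha=1/(1-s)$. Minimise $\sum_k\tr(y_k^\dag\sigma^{-s}y_k)^\alpha$ over positive definite states $\sigma$. The function is differentiable and tends to infinity at the boundary, so it has an interior minimum. In the variable $Z=\sigma^{-s}$ the constraint is $\tr Z^{-1/s}=1$, and the Lagrange condition reads
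\[\sum_ky_k(y_k^\dag Zy_k)^{\alpha-1}y_k^\dag\ \propto\ Z^{-1/s-1}=\sigma^{1+s}.\]
Put $u_k=\sigma^{-s/2}y_k$. After multiplying $y$ by a positive scalar, the condition becomes $\sum_k(u_ku_k^\dag)^\alpha=\sigma$. Let $x_k=(u_ku_k^\dag)^{(\alpha-1)/2}u_k$. Then $\rho_k=(u_ku_k^\dag)^\alpha$ and $\rho=\sigma$, and $x(s)=y$ because $\alpha s=\alpha-1$.

We have $\nm{x(z)}_+\le1$ on $\re z=0$ and on $\re z=1$, hence also at $z=s$. This gives the second claim. The third holds because $x^{\otimes n}(s)=x(s)^{\otimes n}$, and the fourth follows from (\ref{eq:pair}).
\end{proof}

Note that for unit $y$ the proof identifies $-\frac2s\ln\nm{y}_s$ as the sandwiched conditional R\'enyi entropy of order $\alpha$~\cite{mdsft13}. The fixed-point condition on $\sigma$ is of the kind used in~\cite{ht16}.

\subsection{From R\'enyi to Shannon}

\begin{definition}
The \emph{amortised Shannon leakage} and the \emph{amortised R\'enyi factor} of $\Ss$ are
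\[\Delta(\Ss)=\sup_{T,x}\big(H(x)-H(Tx)\big),\qquad W_s(\Ss)=\sup_{T,x}\frac{\nm{Tx}_s^2}{\nm{x}_s^2},\]
where $T$ ranges over moves of $\Ss$ and $x$ over unit configurations, for all finite $\KK$ and all dimensions.
\end{definition}

By Holevo's bound and Lemmas~\ref{lem:pair} and~\ref{lem:onto},
\begin{equation}\label{eq:easy}
\LL(\Ss)\le\Delta(\Ss),\qquad V_s(\Ss)\le W_s(\Ss)\le D^{2s}.
\end{equation}
A move of $\Ss_1\Ss_2$ is a move of $\Ss_1$ followed by one of $\Ss_2$, so $\Delta$ is subadditive and $W_s$ is submultiplicative. Conversely, if $T$ is a move of $\Ss$ then $T^{\otimes n}$ is a move of $\Ss^n$. Hence $\Delta(\Ss^n)=n\Delta(\Ss)$ and $W_s(\Ss^n)=W_s(\Ss)^n$.

\begin{lemma}\label{lem:tilt}
There is an absolute constant $\kappa\in(0,1/2]$ with the following property. If $T$ is a move of $\Ss$, $\ell=\ell(\Ss)$, $x$ is a unit configuration and $0<s\le\kappa/\ell$, then
\[\big|\ln\nm{Tx(s)}_s^2-s\big(H(x)-H(Tx)\big)\big|\le Cs^2\ell^2.\]
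Consequently $|\ln W_s(\Ss)-s\Delta(\Ss)|\le Cs^2\ell^2$.
\end{lemma}
\begin{proof}
Let $v=Tx$. Write $Tx(s)=\lambda y(s)$, where $y$ is a unit configuration and $\lambda=\nm{Tx(s)}_s\le D^s\le e$. Consider
\[f(z)=\ip{v(-\bar z)}{Tx(z)},\qquad u(z)=\ip{v(-\bar z)}{y(z)},\]
so that $f(s)=\lambda u(s)$. As $T$ is an isometry, $f(0)=1$ and $f'(0)=(H(x)-H(v))/2$. By (\ref{eq:pair}), $|f|\le e$ on the disc $|z|\le1/\ell$. Cauchy's estimates give $|f'(0)|\le e\ell$ and
\[f(s)=1+sf'(0)+O(s^2\ell^2).\]
It is therefore enough to show that $|u(s)|=1-O(s^2\ell^2)$.

For any unit $w$, the function $\ip{w(-\bar z)}{Tx(z)-\lambda y(z)}$ is bounded by $2e$ on the same disc and vanishes at $s$. By the Schwarz lemma its modulus at $0$ is at most $2es\ell$. Since $w$ is arbitrary,
\[1-|u(0)|^2=1-|\ip{v}{y}|^2\le\nm{v-\lambda y}^2\le(2es\ell)^2.\]
Now $|u|\le1$ on the unit disc, by (\ref{eq:pair}). Choose $\theta$ with $e^{i\theta}u(0)=|u(0)|$. Harnack's inequality for the non-negative harmonic function $1-\re(e^{i\theta}u)$ gives $1-|u(s)|\le3(2es\ell)^2$. Taking logarithms, with $\kappa$ small enough, proves the first statement. The second follows by Lemma~\ref{lem:onto}.
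\end{proof}

\section{Composition of sessions}\label{sec:comp}

Our aim in this section is to reverse the inequality $V_s\le W_s$, up to a polynomial in $\ell$. We cut a configuration into bands on which Bob's surprise is nearly constant, and turn each pair of bands into a code that needs no prior knowledge.

\subsection{Bands}

Let $\Lambda(u)=\max(0,1-|u|)$, so that $\sum_{j\in\mathbb{Z}}\Lambda(u-j)=1$. For a unit configuration $x$, an integer $j$ and $|\beta|\le1$, put
\[x[j,\beta]=\Lambda(E_x-j)\,e^{\beta(E_x-j)/2}x,\qquad x[j]=x[j,0].\]
Thus $x(\beta)=\sum_je^{\beta j/2}x[j,\beta]$.

\begin{lemma}\label{lem:bands}
For every $\theta\in[-1,1]$ there is a function $\phi$ with $\int|\phi|\le C$ such that
\begin{equation}\label{eq:fourier}
x[j,\beta]=e^{-\theta j/2}\int_{\mathbb{R}}\phi(t)\,x(\theta+it)\,dt .
\end{equation}
Moreover $\nm{x[j,\beta]}_\pm\le Ce^{\mp j/2}$, and
\[\nm{x[j,\beta]}\le C\min\big(1,|\KK|^{1/2}e^{-|j|/2}\big).\]
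\end{lemma}
\begin{proof}
The function $\Lambda(u)e^{(\beta-\theta)u/2}$ and its derivative are bounded in $L^2$, uniformly in $\beta$ and $\theta$. Its Fourier transform is therefore bounded in $L^1$, and Fourier inversion at $u=E_x-j$ gives (\ref{eq:fourier}). The bounds on $\nm{\cdot}_\pm$ follow from Lemma~\ref{lem:pair} with $\theta=\pm1$. The last bound follows from (\ref{eq:tails}).
\end{proof}

\subsection{Codes without prior knowledge}

We must preserve success probabilities that may be extremely small, so we cannot afford an additive error. The following sequential measurement disturbs the state, but compensates exactly for the average disturbance.

\begin{lemma}\label{lem:scan}
Let $(a_k)$ be contractions with $\E_k\,a_k^\dag a_k\le\eta I$ for uniform $k$. Let $k_1,\ldots,k_r$ be independent and uniform, where $r\eta\le1/2$. There are operators $J_t$, depending only on $k_1,\ldots,k_t$, such that
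\[\sum_{t=1}^rJ_t^\dag J_t\le I\qquad\text{and}\qquad\E[J_t\mid k_t]=\tfrac12a_{k_t}.\]
\end{lemma}
\begin{proof}
Set $G_0=I$, and define recursively
\[c_{t,k}=\tfrac12a_kG_{t-1}^{-1},\qquad R_{t,k}=(I-c_{t,k}^\dag c_{t,k})^{1/2},\]
and $G_t=(\E_kR_{t,k})G_{t-1}$. We claim that $\nm{G_t}\le1$ and $\nm{I-G_t}\le t\eta$ in operator norm. If this holds for $t-1$ then $\nm{G_{t-1}^{-1}}\le2$. So $c_{t,k}$ is a contraction, and
\[0\le\E_k(I-R_{t,k})\le\E_k\,c_{t,k}^\dag c_{t,k}\le\eta I,\]
which gives the claim for $t$. Now take
\[J_t=c_{t,k_t}R_{t-1,k_{t-1}}\cdots R_{1,k_1}.\]
The sum of the $J_t^\dag J_t$ telescopes to at most $I$. By independence, $\E[J_t\mid k_t]=c_{t,k_t}G_{t-1}=a_{k_t}/2$.
\end{proof}

We call the measurement with these Kraus operators, completed by a failure outcome, a \emph{scan} of $k_1,\ldots,k_r$.

\begin{lemma}\label{lem:code}
Let $T$ be a move of $\Ss$. Suppose that $\nm{x},\nm{w}\le1$, $\nm{x}_+^2\le\epsilon$ and $\nm{w}_-^2\le\lambda$, where $\epsilon,\lambda>0$. Then
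\[|\ip{w}{Tx}|^2\le256\,P\big(\Ss,1/(\epsilon\lambda)\big).\]
\end{lemma}
\begin{proof}
We may assume that $\epsilon\lambda<1$, so that $N=\lceil1/(\epsilon\lambda)\rceil\le2/(\epsilon\lambda)$. Apply Lemma~\ref{lem:list} to $y=Tx$, with optimal operators $F_k$ and value $g$. It gives $|\ip{w}{y}|^2\le2g$. Put $b_k=F_k^{1/2}$.

There are states $\sigma,\sigma'$ with $x_kx_k^\dag\le\epsilon\sigma$ and $\sum_kx_kx_k^\dag\le\sigma'$. Let $\psi$ purify $(\sigma+\sigma')/2$. Then, as bipartite vectors,
\[x_k=\sqrt{2\epsilon}\,(I\otimes a_k)\psi\]
for contractions $a_k$ on Alice's side with $\sum_ka_k^\dag a_k\le I/\epsilon$. Pad $\KK$ to a large size $Q$ with dummy values for which $a_k=b_k=0$, and let $r=\lfloor\epsilon Q/4\rfloor$.

Alice and Bob share $\psi$ and an $N\times r$ table of independent uniform entries $k_{m,t}$. To send $m$, Alice scans row $m$ from left to right using $(a_k)$. If she stops at $(m,t)$ she plays her part of $T$ for the secret $k_{m,t}$, and if she fails she plays arbitrarily. Bob plays his part of $T$. He then makes a single scan of the whole table using $(b_k)$, taking the rows in order and each row \emph{from right to left}. He outputs the row in which he stops. Lemma~\ref{lem:scan} applies to both scans, since $r/(\epsilon Q)\le1/2$ and $Nr\lambda/Q\le1/2$.

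Condition on $k_{m,t}=k$. Alice's Kraus operator for $(m,t)$ depends only on entries to its left. Bob's depends only on entries to its right and on earlier rows. The two are therefore independent, and the unnormalised vector in which both stop at $(m,t)$ has expectation
\[\tfrac14(b_k\otimes I)T_k(I\otimes a_k)\psi=\frac{b_ky_k}{4\sqrt{2\epsilon}}.\]
By convexity of the squared norm, both stop there with probability at least $g/(32\epsilon Q)$, averaged over the table. Sum over $t$ and fix the best table. We get $P(\Ss,N)\ge rg/(32\epsilon Q)$, which tends to $g/128$ as $Q\to\infty$.
\end{proof}

\subsection{The composition theorem}

\begin{theorem}\label{thm:comp}
For every session $\Ss$ and $0<s\le1/2$,
\[V_s(\Ss)\le W_s(\Ss)\le(C\ell(\Ss))^8\,V_s(\Ss).\]
Consequently, for any sessions $\Ss_1,\ldots,\Ss_n$,
\[P(\Ss_1\cdots\Ss_n,N)\le N^{-s}\prod_{i=1}^n(C\ell(\Ss_i))^8\,V_s(\Ss_i).\]
\end{theorem}
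\begin{proof}
We first prove a bound that depends on the size of the secret:
\begin{equation}\label{eq:withK}
\nm{Ty}_s^2\le C(1+\ln|\KK|)^4\,V_s(\Ss)\,\nm{y}_s^2 .
\end{equation}
By Lemma~\ref{lem:onto}, we need to estimate
\[\ip{w(-s)}{Tx(s)}=\sum_{i,j}e^{s(j-i)/2}\ip{w[i,-s]}{Tx[j,s]}\]
for unit $w$ and $x$. By Lemmas~\ref{lem:bands} and~\ref{lem:code}, each term has modulus at most
\[Ce^{s(j-i)/2}P(\Ss,e^{j-i})^{1/2}\le CV_s(\Ss)^{1/2}.\]
We use this when $|i|+|j|\le8\ln|\KK|$. By Lemma~\ref{lem:bands} each term is also at most $C|\KK|e^{-(|i|+|j|)/4}$, so the remaining terms contribute $O(1)$. Since $V_s\ge1$, this proves (\ref{eq:withK}).

Next let $\ell=\ell(\Ss)$. In computing $V_s(\Ss^2)$ we need only consider $N\le D(\Ss)^8$. Applying (\ref{eq:withK}) twice, starting from a blank configuration, and using $\nm{\cdot}_+\le\nm{\cdot}_s$, we obtain
\[V_s(\Ss^2)\le(C\ell)^8V_s(\Ss)^2.\]
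This holds for every session, and $\ell(\Ss^n)\le n\ell$. Iterating it shows that, whenever $n$ is a power of two,
\begin{align*}
\tfrac1n\ln V_s(\Ss^n)&\le\ln V_s(\Ss)+8\sum_{p\ge0}2^{-p-1}\ln(2^pC\ell)\\
&=\ln V_s(\Ss)+8\ln(2C\ell).
\end{align*}

Finally, let $T$ and $y$ be arbitrary. Applying (\ref{eq:withK}) to the move $T^{\otimes n}$ of $\Ss^n$ and the configuration $y^{\otimes n}$ gives
\[\big(\nm{Ty}_s^2/\nm{y}_s^2\big)^n\le C(1+n\ln|\KK|)^4\,V_s(\Ss^n).\]
Take $n$th roots and let $n\to\infty$ through powers of two. The dependence on $\KK$ disappears, and the bound on $W_s$ follows. The last statement follows from (\ref{eq:easy}) and the submultiplicativity of $W_s$.
\end{proof}

\section{The leakage threshold}\label{sec:threshold}

Two more ingredients are needed for the main theorem. The first is that amortised Shannon leakage can almost be attained with a short secret. No bound on the entanglement is asserted.

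\begin{lemma}\label{lem:short}
For every session $\Ss$ there are a move $T$ and a unit configuration $x$ with $\ln|\KK|\le8\ell(\Ss)^4$ and
\[H(x)-H(Tx)\ge\Delta(\Ss)-C.\]
\end{lemma}
\begin{proof}
Let $\ell=\ell(\Ss)$, $s=\kappa/\ell^2$ and $n=\lceil\ell^3\rceil$. By Theorem~\ref{thm:comp}, $V_s(\Ss^n)\ge W_s(\Ss)^n/(Cn\ell)^8$. So there are moves $T^{(1)},\ldots,T^{(n)}$ of $\Ss$ and a blank configuration $y$, with $|\KK|\le D(\Ss)^{4n}$, such that
\[\frac{\nm{T^{(n)}\cdots T^{(1)}y}_s^2}{\nm{y}_s^2}\ge\frac{W_s(\Ss)^n}{2(Cn\ell)^8}.\]
One of these moves, say $T$, increases $\ln\nm{\cdot}_s^2$ by at least
\[\ln W_s(\Ss)-O\big(\tfrac1n\ln(n\ell)\big)\ge s\Delta(\Ss)-O(s),\]
where we have used Lemma~\ref{lem:tilt}. By Lemma~\ref{lem:onto} its input is a multiple of $x(s)$, for a unit configuration $x$ with the same $\KK$. A second application of Lemma~\ref{lem:tilt} gives the result.
\end{proof}

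The second ingredient is a counterpart of Lemma~\ref{lem:code} for success probabilities near one. We use two standard results.
\begin{itemize}
\item The Hayashi--Nagaoka inequality~\cite{hn03}: given finitely many operators $0\le F_k\le I$, there is a measurement $(\Pi_k)$ with $I-\Pi_k\le2(I-F_k)+4\sum_{k'\ne k}F_{k'}$.
\item The leftover hash lemma~\cite{renner05}: if $x$ is a unit configuration and $h$ is a uniformly random function from $\KK$ to a set of size $Q$, then, in trace norm,
\[\E_h\sum_u\Big\lVert\sum_{h(k)=u}\rho_k-\frac{\rho}{Q}\Big\rVert_1\le\sqrt{Q}\,\nm{x}_+ .\]
\end{itemize}

\begin{lemma}\label{lem:reliable}
Let $T$ be a move of $\Ss$, $x$ a unit configuration, $N$ a positive integer and $0<\eta\le1/2$. If some configuration $v$ satisfies $\nm{Tx-v}\le\eta$ and $N\nm{x}_+^2\nm{v}_-^2\le\eta$, then
\[P(\Ss,N)\ge1-C\eta^{1/8}.\]
\end{lemma}
\begin{proof}
Let $\nu=\nm{v}_-^2\ge1/4$, $\lambda=\nu\eta^{-1/4}$ and $L=\lceil\nu\eta^{-1/2}\rceil$. Lemma~\ref{lem:list} applied to $Tx$, with value $g\le1$, gives
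\[1-\eta\le|\ip{v}{Tx}|\le\sqrt{\nu/\lambda}+(1+\eta)\sqrt g.\]
Hence $g\ge1-O(\eta^{1/8})$.

Choose a random function $h=(h_1,h_2)$ from $\KK$ to $[L]\times[N]$. In the configuration $Tx$, if Bob is told $h_1(k)$, the Hayashi--Nagaoka measurement for that fibre of $h_1$ finds $k$ with expected error at most $2(1-g)+4\lambda/L=O(\eta^{1/8})$. In the configuration $x$, let $\rho_{lm}=\sum_{h(k)=(l,m)}\rho_k$. The expectation of $\sum_{l,m}\nm{\rho_{lm}-\rho/(LN)}_1$ is $O(\eta^{1/4})$. By Markov's inequality we can fix $h$ satisfying both bounds.

Let $\psi$ purify $\rho$. The vector $\xi_{lm}=\sum_{h(k)=(l,m)}x_k\otimes|k\rangle$, with the new register held by Alice, purifies $\rho_{lm}$. By Uhlmann's theorem and the Powers--St{\o}rmer inequality there are isometries $U_{lm}$ on Alice's side (enlarged if necessary) such that
\[\sum_{l,m}\Big\lVert\frac{U_{lm}\psi}{\sqrt{LN}}-\xi_{lm}\Big\rVert^2\le\sum_{l,m}\Big\lVert\frac{\rho}{LN}-\rho_{lm}\Big\rVert_1=O(\eta^{1/4}).\]

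The parties share $\psi$ and a uniform $l\in[L]$. To send $m$, Alice applies $U_{lm}$, measures the new register to obtain $k$, and they play $T$. Bob decodes $k$ using $l$, and outputs $h_2(k)$. Replacing the vectors $U_{lm}\psi/\sqrt{LN}$ by $\xi_{lm}$ changes the success probability by $O(\eta^{1/8})$, and produces exactly the decoding experiment above.
\end{proof}

We can now prove the main theorem. Recall that $M$ has been restricted to its reachable part, and that $c$ is defined by (\ref{eq:c}).

\begin{theorem}\label{thm:main}
Let $\C$ be a finite-memory system. The limit
\[R^*=\lim_{n\to\infty}\LL(\OO_n)/n\]
exists, and has the following properties.
\begin{enumerate}[(i)]
\item If $R>R^*$, there is $\gamma>0$ such that for all large $n$
\[P(\C_n,e^{nR})\le P(\OO_n,e^{nR})\le e^{-\gamma n}.\]
\item If $0\le R<R^*$, then $P(\OO_n,e^{nR})\to1$ and
\[\liminf_{n\to\infty}P(\C_n,e^{nR})\ge c.\]
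\item If $\C$ has classical memory, then $\max_qP(\C_n^q,e^{nR})\to1$ for $0\le R<R^*$, and
\[R^*=\lim_{n\to\infty}\max_q\LL(\C_n^q)/n.\]
\end{enumerate}
\end{theorem}
\begin{proof}
A move of $\OO_{m+n}$ is a move of $\OO_m$ followed by one of $\OO_n$, in which Alice hands the memory straight back. So $\Delta(\OO_n)$ is subadditive, and $W_s(\OO_n)$ is submultiplicative. For now define
\[R^*=\lim_n\Delta(\OO_n)/n=\inf_n\Delta(\OO_n)/n.\]
We identify this with the limit in the statement in Step~4.

\emph{Step 1: above the threshold.} Fix $\delta>0$, and choose $m$ with $\Delta(\OO_m)\le m(R^*+\delta/2)$. By Lemma~\ref{lem:tilt} there is $s>0$ with $W_s(\OO_m)\le e^{sm(R^*+\delta)}$. Cut $n$ rounds into blocks of length $m$, and use (\ref{eq:easy}) for the remainder. This gives
\begin{equation}\label{eq:Wn}
W_s(\OO_n)\le C_\delta\,e^{sn(R^*+\delta)},
\end{equation}
where constants written $C_\delta$ depend only on $\C$ and $\delta$. Now $P(\OO_n,N)\le N^{-s}W_s(\OO_n)$, and in $\OO_n$ Alice is free to supply $\omega$. Taking $\delta<R-R^*$ proves (i).

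\emph{Step 2: a nearly optimal move shifts all bands by nearly the same amount.} Let $\delta>0$ be arbitrary, with $s$ as in (\ref{eq:Wn}), and let $n$ be large. Lemma~\ref{lem:short} gives a move $T$ of $\OO_n$ and a unit configuration $x$ such that, with $v=Tx$,
\[\ln|\KK|=O(n^4),\qquad H(x)-H(v)\ge nR^*-C.\]
Let $G=\lceil n(R^*+2\delta)\rceil$. By Lemma~\ref{lem:onto}, $|\ip{v(\zeta)}{Tx(z)}|\le W_s(\OO_n)^{1/2}$ whenever $\re z=-\re\zeta=s$. Combining this with (\ref{eq:fourier}) for $\theta=\pm s$ and with (\ref{eq:Wn}), we find
\begin{equation}\label{eq:banded}
|\ip{v[i]}{Tx[j]}|\le C_\delta\,e^{-s\delta n/2}e^{-s(j-i-G)/2}.
\end{equation}
Thus Bob's surprise hardly ever falls by more than $G$, although on average it falls by almost $G$.

For an integer $a$, let $x_{\le a}=\sum_{j\le a}x[j]$ and $\Phi_x(a)=\ip{x}{x_{\le a}}$, and similarly for $v$. We have $x_{\le a}=\chi(E_x-a)x$, where $\chi$ is $1$ on $(-\infty,0]$, is $0$ on $[1,\infty)$ and is linear in between. In particular $\nm{x_{\le a}}^2\le\Phi_x(a)$. Put
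\[e_a=\nm{Tx_{\le a}-v_{\le a-G}}^2.\]
By (\ref{eq:banded}), $|\ip{v_{\le a-G}}{T(x-x_{\le a})}|\le C_\delta e^{-s\delta n/2}$. Expanding the square therefore gives
\begin{equation}\label{eq:ea}
e_a\le\Phi_x(a)-\Phi_v(a-G)+C_\delta\,e^{-s\delta n/2}.
\end{equation}
For real $u,u'$ we have $\sum_a\big(\chi(u-a)-\chi(u'-a)\big)=u'-u$. Hence
\begin{align*}
\sum_a\big(\Phi_x(a)-\Phi_v(a-G)\big)&=G+H(v)-H(x)\\
&\le2\delta n+C.
\end{align*}
By (\ref{eq:tails}), the terms with $|a|>n^5$ contribute $o(1)$ both to this sum and to $\sum_ae_a$. Summing (\ref{eq:ea}) over the other terms, we obtain $\sum_ae_a\le3\delta n$ for large $n$.

\emph{Step 3: extracting a reliable code.} Let $r=\lceil\sqrt\delta\,n\rceil$, and consider the windows
\[x^a=x_{\le a+r}-x_{\le a},\qquad v^a=v_{\le a+r-G}-v_{\le a-G}.\]
Step~2 gives $\sum_a\nm{Tx^a-v^a}^2\le12\delta n$. For each real $u$, the difference $\chi(u-a-r)-\chi(u-a)$ equals $1$ for at least $r-1$ integers $a$, so $\sum_a\nm{x^a}^2\ge r-1$. The terms with $\nm{x^a}^2<n^{-6}$ contribute $o(1)$ to this sum: count those with $|a|\le2n^5$, and use (\ref{eq:tails}) for the rest. So for large $n$ some $a$ satisfies
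\[\nm{x^a}^2\ge n^{-6},\qquad\nm{Tx^a-v^a}^2\le13\sqrt\delta\,\nm{x^a}^2.\]
Let $x'=x^a/\nm{x^a}$ and $v'=v^a/\nm{x^a}$. Summing the bounds of Lemma~\ref{lem:bands} gives
\[\nm{x'}_+^2\le Cn^6e^{-a},\qquad\nm{v'}_-^2\le Cn^6e^{a+r-G}.\]
If $0\le R<R^*-\sqrt\delta$, then $\lceil e^{nR}\rceil\nm{x'}_+^2\nm{v'}_-^2\to0$. For small $\delta$, Lemma~\ref{lem:reliable} with $\eta=4\delta^{1/4}$ now gives
\[\liminf_nP(\OO_n,e^{nR})\ge1-C\delta^{1/32}.\]
Letting $\delta\to0$ shows that $P(\OO_n,e^{nR})\to1$ for every $0\le R<R^*$.

\emph{Step 4: the Shannon rate.} Fano's inequality gives
\begin{equation}\label{eq:fano}
\LL(\Ss)\ge P(\Ss,N)\ln N-\ln2.
\end{equation}
Together with Step~3 and $0\le\LL(\OO_n)\le\Delta(\OO_n)$, this shows that $\LL(\OO_n)/n\to R^*$.

\emph{Step 5: the true initial state.} Take a strategy for $\OO_{n-d}$. In $\C_n$, the parties share a uniform $t\in\{0,\ldots,d-1\}$ and spend $t$ rounds sending maximally mixed inputs. They then follow the given strategy for $n-d$ rounds, except that Alice discards the memory register she was meant to supply. They ignore the remaining rounds.

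Let $\theta$ be the state of $M$ and the two parties that the strategy intends to create, for a given secret. Averaged over $t$, the state they actually have is $\bar\omega\otimes\tr_M\theta$. Averaging $\theta$ over the $d^2$ Weyl operators on $M$ shows that $\theta\le d\,I\otimes\tr_M\theta$, and so $\bar\omega\otimes\tr_M\theta\ge c\,\theta$. Hence
\[P(\C_n,N)\ge c\,P(\OO_{n-d},N).\]
Step~3, at a rate between $R$ and $R^*$, completes the proof of (ii).

\emph{Step 6: classical memory.} Let $R<R'<R^*$. Take codes for $\OO_n$ with $N'=\lceil e^{nR'}\rceil$ messages, decoding measurement $(F_m)$ and error $o(1)$. The register supplied by Alice is measured at once, and some outcome $q$ has probability at least $1/d$. Conditioning on it leaves a unit configuration $x$ with $\nm{x}_+^2\le d/N'$. The rest of the strategy gives a move $T$ of $\C_n^q$, after which Bob's error is still $o(1)$.

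Put $v_m=F_m(Tx)_m$. Then $\nm{Tx-v}=o(1)$, and $\nm{v}_-\le1$ by Cauchy--Schwarz. Lemma~\ref{lem:reliable} gives $P(\C_n^q,e^{nR})=1-o(1)$, where $q$ may depend on $n$. The formula for $R^*$ follows from (\ref{eq:fano}) and $\LL(\C_n^q)\le\LL(\OO_n)$.
\end{proof}

This yields a guarantee in terms of the Shannon capacity of the system as it is actually deployed.

\begin{corollary}\label{cor:sublinear}
For a finite-memory system $\C$,
\[cR^*\le\liminf_n\frac{\LL(\C_n)}{n}\le\limsup_n\frac{\LL(\C_n)}{n}\le R^*.\]
In particular, if $\LL(\C_n)=o(n)$ along some subsequence, then $P(\C_n,e^{nR})$ decays exponentially for every $R>0$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with (\ref{eq:fano}) and $\LL(\C_n)\le\LL(\OO_n)$.
\end{proof}

When $d=1$ we have $c=1$, and $R^*=\Delta(\OO_1)$ is the capacity of~\cite{bhls03,cll06}. In general $c$ cannot be replaced by $1$, since a system may toss a coin once to decide whether it will ever forward anything. Nor can the finiteness of the memory be dropped. A system with a counter can forward one bit per round, and halt after round $t$ with probability $1/(t+1)$. It is still working in round $n$ with probability $1/n$, and so the optimal success probability is $\Theta(1/n)$ throughout the range $0<R<\ln2$.

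\section{An exact SDP for min-entropy capacity}\label{sec:sdp}

The \emph{entangled min-entropy capacity} of a session is the supremum, over priors and strategies, of the logarithm of the ratio of Bob's posterior to prior guessing probability. In this section we compute it, and use it to bound $R^*$.

\subsection{The program}

We recall the description of interactive quantum circuits from~\cite{gw07,cdp09}. Consider an agent who sends $O_1$, receives $I_1$, and so on up to $O_p$ and $I_p$. The Choi operators of such agents are exactly the operators $\Theta=\Theta^{(p)}\otimes\mathbf{1}_{I_p}$ for which there are $\Theta^{(j)}\ge0$ on $O_1I_1\cdots I_{j-1}O_j$ with
\begin{equation}\label{eq:comb}
\tr\Theta^{(1)}=1,\qquad\tr_{O_j}\Theta^{(j)}=\Theta^{(j-1)}\otimes\mathbf{1}_{I_{j-1}}
\end{equation}
for $2\le j\le p$. Each is realised by a circuit with finite-dimensional memory. Connecting circuits corresponds to contracting their Choi operators along the joined wires.

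For an $r$-round session with Choi operator $\Xi$, let $\mathcal{T}$ be the set defined by (\ref{eq:comb}) for the order
\[B_1,Y_1,\ldots,B_r,Y_r,\ A_1,X_1,\ldots,A_r,X_r.\]
Such an agent finishes all of Bob's interaction before starting Alice's. It cannot in general be connected to the session, but the number $\tr(\Xi\Theta^{\mathsf T})$ still makes sense.

\begin{theorem}\label{thm:sdp}
The entangled min-entropy capacity of a session $\Ss$ is attained, and equals $\ln V_1(\Ss)$, where
\[V_1(\Ss)=\max_{\Theta\in\mathcal{T}}\tr(\Xi\Theta^{\mathsf T}).\]
If all the registers $B_i$ and $Y_i$ are classical, it is attained without shared entanglement.
\end{theorem}
\begin{proof}
Given a strategy, form $\Theta_k$ by contracting the shared state, Alice's circuit for the secret $k$, and Bob's circuit with final guess $k$. The probability of a correct guess given $k$ is $p_k=\tr(\Xi\Theta_k^{\mathsf T})$. For any prior the ratio of guessing probabilities is at most $\sum_kp_k$, with equality for the uniform prior. So the capacity is $\ln V_1(\Ss)$, and $V_1(\Ss)=\sup\sum_kp_k$.

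The operator $\Theta_k$ does not depend on how the steps of the two parties are interleaved. Hence $\sum_k\Theta_k$ describes the agent who prepares the shared state, runs Bob to obtain a guess $k$, and then runs Alice with the secret $k$. This agent lies in $\mathcal{T}$, which proves the upper bound.

Conversely, realise an optimal $\Theta$ by a circuit, and cut it after $Y_r$. The first part passes a register $Z$ to the second. Let the parties share a maximally entangled state of local dimension $\dim Z$, and let the secret be one of the $N=(\dim Z)^2$ outcomes of teleportation. Alice applies the correction for the outcome $k$ to her half, and feeds it to the second part of the circuit. Bob runs the first part, makes the Bell measurement on $Z$ and his half, and guesses its outcome. The teleportation identity gives $\Theta_k=\Theta/N$ for every $k$, so $\sum_kp_k=\tr(\Xi\Theta^{\mathsf T})$.

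If Bob's messages are classical, we may dephase them in the optimal circuit without changing its value. The first part is then a randomised classical strategy, which leaves $Z$ in a state $\theta_t$ determined by its transcript $t$. Let the secret range over transcripts. Alice prepares $\theta_k$ herself and runs the second part, while Bob runs the first part and guesses $k=t$. Once again $\sum_k\Theta_k=\Theta$.
\end{proof}

\begin{corollary}\label{cor:bound}
For a finite-memory system and every $m\ge1$, we have $R^*\le\frac1m\ln V_1(\OO_m)$.
\end{corollary}
\begin{proof}
If $\nm{x}_+\le1$, then $x_k=(I\otimes a_k)\psi$ for a unit vector $\psi$ and contractions $a_k$. Starting from $\psi$, Alice can make a measurement with $a_k$ as one of its Kraus operators. It follows that $\nm{Tx}_+^2\le V_1(\Ss)\nm{x}_+^2$ for every move $T$ of $\Ss$. Hence $P(\OO_{pm},N)\le V_1(\OO_m)^p/N$ for all $p$, and we apply Theorem~\ref{thm:main}(ii).
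\end{proof}

These bounds need not converge to $R^*$. A system that forwards two bits per round, and halts with probability $1/2$ after each round, has $R^*=0$ but $V_1(\OO_m)\ge2^m$.

\subsection{Classical systems}

For an entirely classical session, Theorem~\ref{thm:sdp} shows that the entangled and classical min-entropy capacities coincide, and so are computable. This contradicts the min-entropy instances of the advantage and undecidability theorems in Sections III-C and V of~\cite{mestel22}. The upper bounds there treat the final bit as Bob's whole observation, whereas he also sees his question in the game.

The difference is already visible for the CHSH channel of~\cite{mestel22}. It sends uniform bits $x$ to Alice and $y$ to Bob, and forwards a bit from Alice if their answers satisfy $a\oplus b=xy$. Let the secret be a uniform pair of bits $(y',u)$. Bob answers $0$, while Alice answers $xy'$ and submits $u$. Bob guesses that the secret consists of his question and the bit he receives, and he is right whenever $y=y'$. This classical strategy raises his guessing probability from $1/4$ to $1/2$. It therefore leaks $\ln2$, which exceeds the stated classical capacity $\ln(7/4)$. We make no claim here about advantage or undecidability for other measures.

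\section{Conclusions}\label{sec:conc}

\subsection{Shannon leakage as a security guarantee}

For finite-memory systems, Theorem~\ref{thm:main} gives entangled Shannon leakage a meaning in terms of guessing. Measured from the worst start, its rate separates the secrets that can be stolen with constant probability from those that are exponentially safe. No intermediate behaviour is possible except at the threshold itself. Min-entropy capacity can overestimate this threshold, but it can be computed exactly for any fixed number of rounds, even with quantum messages.

\subsection{Open questions}

We have not determined the success probability at $R=R^*$, or its exact asymptotic value below $R^*$, and we give no algorithm for $R^*$ itself. It would be useful to identify classes of realistic systems for which the threshold can be computed. Our codes also use entanglement freely, so the proof does not apply to unentangled users of a quantum system. Finally, we do not know whether the polynomial factor in Theorem~\ref{thm:comp} can be replaced by a constant.

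\end{document}
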